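\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{ex}{Example}

\newcommand{\mc}{\mathcal C}
\newcommand{\mk}{\mathcal K}
\newcommand{\mm}{\mathcal M}
\newcommand{\kendall}{\mathrm{Kendall}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbb E}
\newcommand{\pnp}{{\sf P}_{||}^{\sf NP}}
\newcommand{\sco}[2]{\langle #1,#2\rangle}

\title{Every Proper Hereditary Restriction of the Condorcet Model\\ Makes Bayesian Voting Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that votes are noisy observations of a ground truth, and we wish to elect the alternative most likely to be the best. Azari Soufiani, Parkes, and Xia showed that this is hard if the ground truth is a linear order (the Mallows model) and easy if it is an arbitrary tournament (the Condorcet model). We classify all hereditary models between the two. Take as the parameter space any class of tournaments that is closed under renaming and deleting alternatives, has members of every size, and omits at least one tournament. Use Condorcet's likelihood with a fixed rational dispersion, and the uniform prior. We prove that, in the worst case, recognizing a Bayesian winner is $\pnp$-hard, computing the Bayesian risk is {\sf \#P}-hard, and finding a maximum likelihood estimate is {\sf NP}-hard for a constant number of votes that depends on the class. Hence, unless ${\sf P}={\sf NP}$, the Condorcet model is the only hereditary model in which any of these tasks takes polynomial time.
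\end{abstract}

\section{Introduction}

The statistical approach to social choice treats votes as evidence about an objectively correct comparison of the alternatives~\cite{Young}. Azari Soufiani, Parkes, and Xia~\cite{APX} turned this view into a method for designing voting rules. The designer chooses a model and a loss function, and the rule minimizes the posterior expected loss.

Their two examples share a likelihood and a loss function, and differ only in the parameter space. When the ground truth must be a linear order, the resulting rule is hard to compute. When it may be any tournament, the Bayesian risk has a product formula and the rule is easy.

The easy model assumes no connection at all between different pairwise comparisons, and a designer usually knows more than that. The ground truth may be the majority relation of three quality criteria. The alternatives may fall into a few categories, each linearly ordered. Or perhaps one large cyclic configuration can be ruled out and everything else is possible. This raises the following question: {\em How much consistency can we require of the ground truth and still compute the optimal decision?}

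We show that no consistency can be required. Call a class of tournaments a {\em hereditary space} if it has members of every size and is closed under renaming and deleting alternatives. The last condition says that a legitimate ground truth stays legitimate when an alternative withdraws. All the examples above are hereditary. Under Condorcet's likelihood and the uniform prior, we prove that inference is hard in the worst case for {\em every} hereditary space that omits a tournament. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
& All tournaments & Every other hereditary space\\
\hline
Bayesian winner & polynomial & $\pnp$-hard (Theorem~\ref{thm:winner})\\
\hline
Posterior of one comparison, within $\pm 1/3$ & polynomial & $\pnp$-hard (Theorem~\ref{thm:pair})\\
\hline
Exact Bayesian risk & polynomial & {\sf \#P}-hard (Theorem~\ref{thm:risk})\\
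\hline
Maximum likelihood estimate & polynomial & {\sf NP}-hard for $O(1)$ votes (Theorem~\ref{thm:mle})\\
\hline
\end{tabular}
\caption{\small The dichotomy, for a fixed rational dispersion and the uniform prior. The polynomial cases are known~\cite{APX,ES}. The constant number of votes depends on the space.\label{tab}}
\end{table}

The difficulty is that we know almost nothing about the space. It may forbid infinitely many configurations, and membership in it need not be decidable. A reduction must nevertheless produce tournaments that are in the space, and exclude all better ones. We solve this with a convexity argument. The ways in which a new alternative can compare with a finite reference set span a polytope, and each edge of the polytope can serve as a Boolean variable. We show that, for a suitable reference set, two such variables interact. This lets us encode arbitrary quadratic objectives. Symmetry then carries the encoding over to winner determination and to exact counting.

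\medskip
{\noindent\bf Related work.} For linear orders, maximum likelihood is the Kemeny rule. It is {\sf NP}-hard~\cite{BTT}, and its winner problem is $\pnp$-complete~\cite{HSV}. Peters~\cite{Peters} and Madarasi~\cite{Madarasi} recently proved hardness for three votes, which for this one space is sharper than our Theorem~\ref{thm:mle}. The Bayesian winner problem for linear orders was shown {\sf NP}-hard in~\cite{PRS} and $\pnp$-hard in~\cite{APX}. Elkind and Shah~\cite{ES} independently found the algorithm for arbitrary tournaments, and motivated cyclic ground truths by multiple quality criteria.

Wakabayashi~\cite{Wak} and Hudry~\cite{Hudry} proved hardness of aggregation into particular classes of relations, and Zwicker~\cite{Zwicker} classified a two-parameter family of Kemeny-like rules. Those papers also allow ties, which we do not. Bodirsky and Guzm\'an-Pro~\cite{BG} classified the feasibility problem of orienting a graph while avoiding finitely many tournaments. For undirected graphs, there are general hardness theorems for vertex deletion~\cite{LY} and for edge deletion with forbidden subgraphs~\cite{ASS,GH}. We know of no earlier classification of estimation problems over all hereditary classes of tournaments.

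Several of our tools are standard. Lemma~\ref{lem:generic} is a version of the construction of existentially closed structures in model theory. Blow-ups are used for hardness in~\cite{Alon,ASS}, and interpolation in~\cite{Valiant}. Case~1 of Theorem~\ref{thm:winner} adapts the gadget of~\cite[Theorem~3]{APX}.

\section{Preliminaries}

A {\em tournament} $T$ orients every pair of its vertices. We write $x\succ_T y$ and $T(x,y)=-T(y,x)=1$ if $x$ beats $y$. A {\em top} of $T$ is a vertex that beats all others. Linear orders are the tournaments with no $3$-cycle. Every tournament on $2^k$ vertices contains a linear order on $k$ vertices.

Let $\mc$ be a set of $m$ alternatives. A {\em profile} $P$ is a list of $n$ linear orders on $\mc$. The margin $w_P(x,y)$ is the number of votes with $x\succ y$ minus the number with $y\succ x$. The total number of pairwise disagreements between $T$ and the votes is $\kendall(P,T)$.

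A {\em weighting} of a set $V$ is an integer function with $w(x,y)=-w(y,x)$. When we define a weighting, pairs that are not mentioned have weight $0$. The {\em score} of $T$ and the norm of $w$ are
\[
\sco wT=\sum_{\{x,y\}}w(x,y)T(x,y),\qquad \|w\|=\sum_{\{x,y\}}|w(x,y)|.
\]
Any two scores under $w$ differ by an even integer. We have $\kendall(P,T)=\frac12\big(n\binom m2-\sco{w_P}T\big)$.

A weighting is {\em simple} if there are pairwise disjoint sets $A_1,A_1',\dots,A_k,A_k'$ such that its positive entries are $w(x,y)=1$ for $x\in A_i$, $y\in A_i'$. Order each of these sets and the set $E$ of remaining vertices, and let a bar denote reversal. The two votes
\[
A_1A_1'\cdots A_kA_k'E\qquad\text{and}\qquad \bar E\bar A_k\bar A_k'\cdots\bar A_1\bar A_1'
\]
have margins $2w$. Consequently, for any weighting $w$ we can construct a profile with margins $2w$ and at most $2\|w\|+2$ votes~\cite{McGarvey}.

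The class $\pnp$ consists of the problems solvable in polynomial time with nonadaptive {\sf NP} queries. We use three known results.
\begin{itemize}
\item A {\em Kemeny order} of $P$ is a linear order of maximum score under $w_P$. The problem {\sc Kemeny winner} asks whether a given alternative is the top of some Kemeny order. It is $\pnp$-complete under many-one reductions~\cite{HSV}.
\item Counting the independent sets of a graph, or equivalently the solutions of a monotone 2-CNF, is {\sf \#P}-complete~\cite{Valiant}.
\item Computing the maximum cut of a cubic graph is {\sf NP}-hard~\cite{Yan}.
\end{itemize}

\section{Our Framework}

\begin{dfn}
A {\em hereditary space} is a class $\Theta$ of finite tournaments that has members of every size and is closed under isomorphism and under restriction to subsets of vertices. It is {\em proper} if it omits some tournament.
\end{dfn}

Every hereditary space contains all linear orders, because its large members contain large linear orders.

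\begin{ex}\label{ex}
The following are proper hereditary spaces: the linear orders; the tournaments whose vertices can be split into $k$ linearly ordered sets; the majority relations of $k$ linear orders, for odd $k$; and the tournaments that avoid a fixed nontransitive tournament.
\end{ex}

\begin{dfn}
Fix $\Theta$ and a dispersion $0<\varphi<1$. The parameters of the model $\mm_\varphi^\Theta$ are the members of $\Theta$ with vertex set $\mc$. The prior is uniform, and $\Pr(P|T)$ is $\varphi^{\kendall(P,T)}$ times a factor independent of $T$. The {\em Bayesian risk} of $c\in\mc$ is
\[
R_B(P,c)=1-\Pr(c\text{ is the top of }T\mid P).
\]
The {\em Bayesian winners} are the alternatives of minimum risk.
\end{dfn}

This is Condorcet's likelihood, in which each comparison is reported wrongly with probability $\varphi/(1+\varphi)$, independently. As in~\cite{APX}, we evaluate it on profiles of linear orders. Taking $\Theta$ to be the linear orders gives the posterior of the Mallows model. Taking all tournaments gives the Condorcet model. There the comparisons are independent under the posterior, the majority relation with ties broken arbitrarily has maximum likelihood, and~\cite[Theorem~5]{APX}
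\begin{equation}\label{eq:product}
R_B(P,c)=1-\prod_{b\ne c}\big(1+\varphi^{w_P(c,b)}\big)^{-1}.
\end{equation}
Heredity cannot be dropped from our theorems. The tournaments that have a top form a non-hereditary class with the same Bayesian winners as the Condorcet model.

Put $\lambda=1/\varphi>1$. If $P$ has margins $2w$, the posterior of $T$ is proportional to $\lambda^{\sco wT}$. Throughout, $\Theta$ and $\varphi$ are fixed, and constants and polynomials may depend on them.

We need two derived spaces. First, $\Theta^\uparrow$ consists of the tournaments that become members of $\Theta$ when a new top is added. Second, the {\em blow-up} $H[N]$ replaces each vertex of $H$ by a linearly ordered block of $N$ {\em clones}, and orients pairs from different blocks as in $H$. The {\em core} of $\Theta$ is
\[
\{H: H[N]\in\Theta\text{ for all }N\}.
\]
Both are hereditary spaces contained in $\Theta$, so both are proper if $\Theta$ is. The core is closed under blow-ups.

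\begin{dfn}
Fix a hereditary space $\mk$ and an integer $\ell$. A tournament is {\em local} if all its restrictions to at most $\ell$ vertices lie in $\mk$. For a weighting $w$ of $V$, let $\opt(w)$ be the maximum score of a local tournament on $V$. The local tournaments that attain it are {\em optimal}. We call $w$ {\em tight} if some optimal tournament lies in $\mk$.
\end{dfn}

\section{Structural Properties of Hereditary Spaces}

In this section we encode quadratic optimization in the core, and then pass from the core to the whole space. A {\em bipartite quadratic} is an integer polynomial
\[
q(\sigma,\tau)=\sum_{u\in U,\,v\in U'}J_{uv}\sigma_u\tau_v+\sum_{u\in U}h_u\sigma_u+\sum_{v\in U'}h_v\tau_v+h
\]
in $\pm1$ variables, where $U$ and $U'$ are disjoint and nonempty. Let $\|q\|$ be the sum of the absolute values of its coefficients.

\begin{thm}\label{thm:encode}
Let $\mk$ be a proper hereditary space closed under blow-ups. There are an integer $\ell$, a finite set $S^+$, vertices $r_X,r_Y\in S^+$, and a function $f:\{\pm1\}^2\to\{\pm1\}$,
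\[
f(\sigma,\tau)=f_0+f_1\sigma+f_2\tau+f_3\sigma\tau\quad\text{with }f_3\neq0,
\]
for which the following holds. For a tournament $H$ on $V=S^+\cup U\cup U'$, define its {\em state} by $\sigma_u=H(u,r_X)$ and $\tau_v=H(v,r_Y)$. Call $H$ {\em regular} if $H(u,v)=f(\sigma_u,\tau_v)$ for all $u\in U$, $v\in U'$. From a bipartite quadratic $q$ we can compute weightings $w_q,W_q$ of $V$ and integers $\kappa_q,K_q$, with time and norms polynomial in $|V|+\|q\|$, such that:
\begin{enumerate}
\item[(a)] $\sco{w_q}H=q(\sigma,\tau)+\kappa_q$ for every regular $H$;
\item[(b)] $W_q$ is tight, $\opt(W_q)=K_q+\max q$, and every optimal tournament for $W_q$ is regular and has a state that maximizes $q$;
\item[(c)] any pair of permutations of $U$ and $U'$ that preserves $q$ also preserves $W_q$.
\end{enumerate}
\end{thm}

\begin{proof}
We work inside an infinite tournament $M$. For a finite set $S$ of vertices, the {\em $S$-type} of a vertex $x\notin S$ is the vector $(M(x,z))_{z\in S}$. A {\em cell over $S$} is a nonempty set consisting of all vertices outside $S$ with a given $S$-type. A {\em subcell} of $X$ is a cell, over any finite set, that is contained in $X$.

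\begin{lemma}\label{lem:generic}
There is a countable tournament $M$ with all finite restrictions in $\mk$ such that:
\begin{enumerate}
\item[(i)] every cell is infinite;
\item[(ii)] every finite $S\subset M$ lies in a finite $S^+\subset M$ with the following property. If $H\in\mk$ extends $M|_{S^+}$ and $x,y$ are distinct vertices of $H$ outside $S^+$, then some $x^*,y^*\in M\setminus S$ have the $S$-types of $x,y$ and satisfy $M(x^*,y^*)=H(x,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We build a chain $M_0\subset M_1\subset\cdots$ in $\mk$, starting from one vertex. In an extension of $M_t$, the {\em pattern} of two distinct new vertices consists of their $M_t$-types and the direction between them. There are finitely many patterns. Regard $M_t[2]$ as an extension of $M_t$. Among its extensions in $\mk$, let $M_{t+1}$ realize as many patterns over $M_t$ as possible. Let $M$ be the union of the chain.

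Each vertex receives a new clone at every later stage, which gives (i). No extension of $M_{t+1}$ in $\mk$ realizes a new pattern over $M_t$. So (ii) holds with $S^+=M_{t+1}$ whenever $S\subseteq M_t$.
\end{proof}

By (i), a cell over $S$ contains a cell over any finite $S'\supseteq S$. Also, two cells that meet have infinitely many common vertices.

Call a pair of cells $(X,Y)$ {\em decided} if all of $X$ beats all of $Y$, written $X\succ Y$, or if $Y\succ X$. If the pair is not decided, both directions occur between $X$ and $Y$. Call the pair {\em free} if no pair of subcells $X'\subseteq X$, $Y'\subseteq Y$ is decided. Both properties are inherited by subcells.

\begin{lemma}\label{lem:rigid}
Some cell $Z$ contains no free pair of subcells.
\end{lemma}
\begin{proof}
Suppose not. Start with the one-element list $(M)$, and repeatedly replace the last cell by a free pair of its subcells. For any $k$ this gives pairwise free cells $X_1,\dots,X_k$, say over $S_1,\dots,S_k$. Choose distinct $x_i\in X_i$.

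Fix $i\ne j$, and let $F$ be the set of the other $k-2$ chosen vertices. The cell of $x_i$ over $S_i\cup F$ and the cell of $x_j$ over $S_j\cup F$ do not form a decided pair. We can therefore replace $x_i,x_j$ by members of these cells so that the arc between them is reversed. All other arcs among the chosen vertices stay the same. Repeating this, we find every tournament on $k$ vertices in $M$. This is impossible for large $k$, since $\mk$ is proper.
\end{proof}

Let $\Pi_S\subseteq[-1,1]^S$ be the convex hull of the $S$-types that occur in $M$. These types are corners of the cube, so the vertices of $\Pi_S$ correspond exactly to the cells over $S$. Two cells over $S$ are {\em adjacent} if they span an edge of $\Pi_S$.

\begin{lemma}\label{lem:lift}
Let $X,Y$ be adjacent cells over $S$, let $S'\supseteq S$, and let $X'\subseteq X$ be a cell over $S'$. Then $X'$ is adjacent to some cell $Y'\subseteq Y$ over $S'$.
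\end{lemma}
\begin{proof}
Coordinate projection maps $\Pi_{S'}$ onto $\Pi_S$. The preimage of the edge $XY$ is a face, whose vertices are the cells over $S'$ inside $X$ or $Y$. Take a linear function of the $S$-coordinates that is larger at $Y$ than at $X$. The vertex $X'$ does not maximize it on this face, so some edge of the face leads from $X'$ to a vertex of larger value. That vertex is a cell inside $Y$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:gadget}
Over some finite $S$ there are adjacent cells $X,X'$ and adjacent cells $Y,Y'$ such that the four pairs in $\{X,X'\}\times\{Y,Y'\}$ are decided and
\[
M(X,Y)-M(X,Y')-M(X',Y)+M(X',Y')\neq0.
\]
Here $M(X,Y)$ is the constant value of $M$ on $X\times Y$.
\end{lemma}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:rigid}. For a subcell $Z'$ of $Z$, the pair $(Z',Z')$ is not free, so $Z'$ contains a decided pair. Apply this to $Z$ and then to both resulting cells. We obtain subcells $Z_1,\dots,Z_4$ with $Z_i\succ Z_j$ for $i<j$. After shrinking, they are cells over a common set $S$ that contains the set defining $Z$.

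The cells over $S$ inside $Z$ are the vertices of a face of $\Pi_S$, and the graph of a polytope is connected. So there are paths of adjacent cells inside $Z$,
\[
Z_1=X_0,X_1,\dots,X_k=Z_3\qquad\text{and}\qquad Z_2=Y_0,Y_1,\dots,Y_l=Z_4 .
\]
Their endpoints satisfy
\begin{equation}\label{eq:corners}
M(X_0,Y_0)-M(X_0,Y_l)-M(X_k,Y_0)+M(X_k,Y_l)=1-1+1+1=2.
\end{equation}

Process the index pairs $(i,j)$ one at a time. The pair $(X_i,Y_j)$ is not free, so it has a decided pair of subcells, which we may take over a common $S'\supseteq S$. Starting from these subcells, apply Lemma~\ref{lem:lift} outward along both paths. This replaces every cell by a subcell over $S'$, and keeps consecutive cells adjacent. Replace $S$ by $S'$ and continue. Pairs that were already decided stay decided with the same value.

At the end all pairs $(X_i,Y_j)$ are decided, and (\ref{eq:corners}) still holds. Its left side is the telescoping sum, over $i<k$ and $j<l$, of
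\[
M(X_i,Y_j)-M(X_i,Y_{j+1})-M(X_{i+1},Y_j)+M(X_{i+1},Y_{j+1}).
\]
One of these terms is nonzero.
\end{proof}

{\noindent\bf The weightings.} Take $S$ from Lemma~\ref{lem:gadget} and $S^+$ from Lemma~\ref{lem:generic}, and put $\ell=|S^+|+2$. Let $r_X\in S$ be a coordinate on which $X$ and $X'$ differ, and rename these cells $X_{+1},X_{-1}$ according to that coordinate. Define $r_Y$ and $Y_{\pm1}$ in the same way. Put $f(\sigma,\tau)=M(X_\sigma,Y_\tau)$. Lemma~\ref{lem:gadget} says that $f_3\neq0$. Hence either $f=\pm\sigma\tau$, or all four coefficients of $f$ are $\pm\frac12$. In both cases the identity
\[
\sigma_u\tau_v=\big(H(u,v)-f_0-f_1H(u,r_X)-f_2H(v,r_Y)\big)/f_3,
\]
valid for regular $H$, has integer coefficients. Substituting it and the definition of the state into $q$ gives $w_q$ and $\kappa_q$ satisfying (a).

Choose $\alpha,\beta\in\mathbb Z^S$ that, as linear functions on $\Pi_S$, are maximized exactly on the edges $X_{+1}X_{-1}$ and $Y_{+1}Y_{-1}$, respectively. Let $w^0(x,y)=M(x,y)$ on $S^+$. Let $w^1(u,z)=\alpha_z$ and $w^1(v,z)=\beta_z$ for $u\in U$, $v\in U'$, $z\in S$. Define
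\begin{equation}\label{eq:W}
W_q=\Lambda^2w^0+\Lambda w^1+w_q,\qquad \Lambda=\|w^1\|+\|w_q\|+1.
\end{equation}
Property (c) is immediate.

Call $H$ {\em good} if it is regular, agrees with $M$ on $S^+$, gives every $u\in U$ the $S$-type of $X_{+1}$ or $X_{-1}$, and gives every $v\in U'$ that of $Y_{+1}$ or $Y_{-1}$. The scores under $w^0$ and $w^1$ are constant on good tournaments. So a good tournament has $W_q$-score $K_q+q(\sigma,\tau)$ for an explicit $K_q$. Every state belongs to a good member of $\mk$. To see this, add to $M|_{S^+}$ one new vertex of $M$ from each of the four cells, and clone or delete these vertices as needed.

It remains to show that a local $H$ that is not good scores less than every good tournament. If $H$ differs from $M$ on $S^+$, it loses at least $2\Lambda^2$ on the first term of (\ref{eq:W}). It gains at most $2\Lambda\|w^1\|+2\|w_q\|<2\Lambda^2$ on the others.

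Otherwise Lemma~\ref{lem:generic}(ii) applies to $H$ restricted to $S^+\cup\{u,v\}$, for all $u\in U$ and $v\in U'$. In particular all their $S$-types are vertices of $\Pi_S$. If these types all lay on the prescribed edges, the same lemma would give $H(u,v)=f(\sigma_u,\tau_v)$, and $H$ would be good. So some type lies off its edge. Then $H$ loses at least $2\Lambda$ on the second term and gains at most $2\|w_q\|<2\Lambda$ on the third. This proves (b).
\end{proof}

A member of $\Theta$ need not belong to the core, but its small random samples nearly always do. Let $(B_v)_{v\in V}$ be disjoint blocks of vertices of $T$. A {\em random transversal} of $T$ is the tournament $H$ on $V$ obtained by choosing one vertex from each block, uniformly and independently. For a weighting $w$ of $V$, define $\hat w(x,y)=w(u,v)$ for $x\in B_u$, $y\in B_v$. If all blocks have size $N$, then
\begin{equation}\label{eq:avg}
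\sco{\hat w}T=N^2\,\E\sco wH .
\end{equation}

\begin{thm}\label{thm:round}
Let $\mk$ be the core of a hereditary space $\Theta$, and fix $\ell$. There is a polynomial $\pi$ with the following property. Let $w$ be a weighting of $V$, let $0<\epsilon<1$, and let $H$ be a random transversal of some $T\in\Theta$ whose blocks have size at least $\pi(|V|+\|w\|+1/\epsilon)$. Then $\E\sco wH\le\opt(w)+\epsilon$. If also $\E\sco wH\ge\opt(w)-\epsilon$, then $H$ is optimal with probability at least $1-\epsilon$.
\end{thm}
\begin{proof}
We use a theorem of Erd\H os~\cite{Erdos}. For all $j,t$ there are $C,\gamma>0$ such that every $j$-partite $j$-uniform hypergraph with parts of size $N$ and at least $CN^{j-\gamma}$ edges contains a complete $j$-partite subhypergraph with $2^t$ vertices in each part.

Let $F\notin\mk$ have $j\le\ell$ vertices, and choose $t$ with $F[t]\notin\Theta$. Assign disjoint sets of $N$ vertices of $T$ to the vertices of $F$. Suppose that a fraction at least $CN^{-\gamma}$ of their transversals induce $F$ under this assignment. Then there are subsets of size $2^t$ all of whose transversals do. Choosing a linear order of size $t$ in each subset gives $F[t]$ inside $T$, a contradiction. The bound extends to larger blocks by averaging over their subsets of size $N$.

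There are finitely many such $F$. So if all blocks have size at least $N$, the probability $p$ that $H$ is not local is $O(|V|^\ell N^{-\gamma})$ for a constant $\gamma>0$. Choose $\pi$ so that $p\le\epsilon/(2\|w\|+2)$. Let $p'$ be the probability that $H$ is local but not optimal. Then
\[
\E\sco wH\le\opt(w)+2\|w\|p-2p'.
\]
This gives the first claim. Under the additional hypothesis it gives $p+p'\le(\|w\|+1)p+\epsilon/2\le\epsilon$.
\end{proof}

We will often use the following consequence. Let $w$ be tight, and let all blocks have the same sufficiently large polynomial size $N$. The blow-up of an optimal member of $\mk$ lies in $\Theta$ and has $\hat w$-score $N^2\opt(w)$. By (\ref{eq:avg}), {\em every} member of $\Theta$ of maximum $\hat w$-score therefore has a random transversal that is optimal with probability at least $1-\epsilon$.

\section{Computational Complexity}

We begin with the two decision problems of~\cite{APX}.

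\begin{dfn}
Given a profile $P$ and alternatives $a,b$, {\sc better Bayesian decision} asks whether $R_B(P,a)\le R_B(P,b)$. Given $P$ and $a$, {\sc optimal Bayesian decision} asks whether $a$ is a Bayesian winner.
\end{dfn}

\begin{thm}\label{thm:winner}
For every proper hereditary space $\Theta$ and every $0<\varphi<1$, both problems are $\pnp$-hard for $\mm_\varphi^\Theta$ under many-one reductions.
\end{thm}
\begin{proof}
Let $\mk$ be the core of $\Theta^\uparrow$. The contribution of a single alternative to the score can be smaller than the error in Theorem~\ref{thm:round}. We therefore compare candidates for the top by exchanging their names, which never leaves $\Theta$. For a weighting $w$ and distinct $u,v\in V$, put
\[
g_H(u,v)=w(u,v)+2\sum_{z\succ_H u}\big(w(z,v)-w(z,u)\big).
\]
We say that $u$ {\em displaces} $v$ if $g_H(u,v)>0$ for every optimal $H$.

\begin{lemma}\label{lem:displace}
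Fix $\ell$. From a tight weighting $w\neq 0$ of $V$ we can construct, in time polynomial in $|V|+\|w\|$, a profile on blocks $(B_v)_{v\in V}$ with the following property. For any $a\in V$, if every $v\ne a$ is displaced by some vertex, then the set of Bayesian winners is $B_a$.
\end{lemma}
\begin{proof}
Let $\epsilon=1/(24\|w\|)$, and use blocks of a sufficiently large polynomial size $N$. Among the members of $\Theta$ on these blocks that have a top, let $T$ maximize $\sco{\hat w}T$. Let its top be $t\in B_v$.

Blow up an optimal member of $\mk$ and move one vertex to the top. The result lies in $\Theta$, so $\sco{\hat w}T\ge N^2\opt(w)-2N\|w\|$. A random transversal $H$ of $T$ can be coupled with one of $T-t$ so that they agree with probability $1-1/N$. The latter thus has expected score at least $\opt(w)-4\|w\|/N$. Theorem~\ref{thm:round}, applied to $T-t\in\Theta^\uparrow$, shows that $H$ is optimal with probability at least $1-2\epsilon$.

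Suppose that $u$ displaces $v$. Exchanging the names of $t$ and $x\in B_u$ changes the score by exactly
\[
2\sum_{y\succ_T x}\big(\hat w(y,t)-\hat w(y,x)\big).
\]
On average $x$ is beaten by $(N-1)/2$ members of its own block. So the average change over $x\in B_u$ is $N\,\E g_H(u,v)-w(u,v)$. Now $g_H(u,v)\ge1$ for optimal $H$, and $|g_H(u,v)|\le5\|w\|$ always. Hence $\E g_H(u,v)\ge1-12\epsilon\|w\|=\frac12$. For $N>2\|w\|$ some exchange increases the score, a contradiction. Therefore $v=a$.

Use a profile with margins $2L\hat w$, where $L=O(m^2)$ and $\lambda^L>2^{m^2}$. The posterior of $T$ then exceeds the total posterior of all tournaments with a lower score. These include all members of $\Theta$ with a top outside $B_a$. By symmetry, all members of $B_a$ have the same risk.
\end{proof}

Let $(P_0,c)$ be an instance of {\sc Kemeny winner} on alternatives $\mc_0$.

\begin{lemma}\label{lem:kemeny}
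We can construct in polynomial time a bipartite quadratic $q$ of polynomial norm, with a variable $\sigma_0$, such that all maximizers have $\sigma_0=1$ if $(P_0,c)$ is a yes-instance, and all have $\sigma_0=-1$ otherwise.
\end{lemma}
\begin{proof}
Use a variable $\sigma_{xy}=-\sigma_{yx}$ for each pair in $\mc_0$. With $L=2\|w_{P_0}\|+2$, let
\begin{align*}
q_0={}&2\sum_{\{x,y\}}w_{P_0}(x,y)\sigma_{xy}+\sigma_0-L\sum_{y\ne c}(1+\sigma_0)(1-\sigma_{cy})\\
&-L\sum_{\{x,y,z\}}(1+\sigma_{xy}\sigma_{yz}+\sigma_{yz}\sigma_{zx}+\sigma_{zx}\sigma_{xy}).
\end{align*}
Each penalty term is $0$ or $4L$. They all vanish exactly when the variables describe a linear order, with top $c$ if $\sigma_0=1$. An order that is not a Kemeny order loses at least $4$ in the first term, and $\sigma_0$ recovers at most $2$. So the maximizers of $q_0$ have the required property.

To obtain $q$, give each variable $\sigma_i$ a copy $\tau_i$, replace each product $\sigma_i\sigma_j$ by $\sigma_i\tau_j$, and add $(\|q_0\|+1)\sum_i\sigma_i\tau_i$. The added term forces $\sigma=\tau$ at every maximizer.
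\end{proof}

We now construct a tight weighting with vertices $a,b$ such that all $v\neq a$ are displaced on yes-instances, and all $v\ne b$ are displaced on no-instances. By Lemma~\ref{lem:displace}, this proves both claims. Let $C_3\Rightarrow H$ denote $H$ together with a $3$-cycle whose vertices beat all of $H$, and let $\bullet$ be the one-vertex tournament.

\medskip
{\noindent\bf Case 1: $C_3\Rightarrow\bullet$ is not in $\mk$.} Take $\ell=4$ and $V=\mc_0\cup\{a,b,d,e\}$. Put $w=100w_{P_0}$ on $\mc_0$. For $y\in\mc_0\setminus\{c\}$, put
\begin{gather*}
w(a,c)=w(a,y)=w(b,y)=100,\qquad w(c,b)=20,\qquad w(b,a)=10,\\
w(a,d)=w(b,d)=w(d,y)=1.
\end{gather*}
For each $v\ne e$, let $w(v,e)$ exceed the norm of the weights above. In an optimal tournament every other vertex beats $e$. Locality then excludes $3$-cycles. So all optimal tournaments are linear orders, and $w$ is tight.

Define the cost of an order as the total positive weight that it reverses, minus the minimum possible such total within $\mc_0$. The order $b\succ a\succ d\succ(\text{a Kemeny order})\succ e$ costs $20$. Thus every optimal order restricts to a Kemeny order on $\mc_0$ and respects the displayed arcs of weight $100$. Since $a\succ c$, it reverses $(c,b)$ or $(b,a)$. If it respects $(c,b)$, then $c$ is first within $\mc_0$.

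On a no-instance, every optimal order therefore reverses $(c,b)$ and no other displayed arc, and begins with $b\succ a$. For $v\notin\{b,c\}$ we have $g_H(b,v)=w(b,v)>0$. Also $g_H(a,c)=100+2(-20-10)>0$.

On a yes-instance the minimum cost is $10$, and every optimal order begins with $a\succ c\succ b\succ d$. For $v\notin\{a,b\}$ we have $g_H(a,v)=w(a,v)>0$. Also $g_H(d,b)=-1+2(-11+20-1)>0$.

\medskip
{\noindent\bf Case 2: $C_3\Rightarrow\bullet$ is in $\mk$.} Then $\mk'=\{H:(C_3\Rightarrow H)\in\mk\}$ is a proper hereditary space closed under blow-ups. Take $q$ from Lemma~\ref{lem:kemeny}. Let $q^+$ be the sum of two copies of $q$, with $\sigma_0$ renamed $\sigma_a$ in one and $\sigma_b$ in the other, and all other variables shared. A maximizer of $q^+$ maximizes both summands.

Apply Theorem~\ref{thm:encode} to $\mk'$ and $q^+$. Let $\ell'$ be its constant, $V_0$ its vertex set, and $r=r_X$. The weighting $W_{q^+}$ is symmetric in $a$ and $b$. In all its optimal tournaments, $a$ and $b$ beat $r$ on yes-instances and lose to $r$ on no-instances.

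Define $w$ on $V_0$ by taking $3W_{q^+}$ and increasing the weight of $(b,r)$ by $2$. This change is constant on the optimal tournaments. It alters score differences by at most $4$, while other local tournaments trail by at least $6$. So the optimal tournaments stay the same. Let $D$ be one more than the norm of this weighting.

Form $V$ by adding vertices $c_i,d_i$ for $i\in\mathbb Z_3$, with the following {\em outer} weights:
\begin{gather*}
w(c_i,a)=D,\qquad w(c_1,b)=D+1,\qquad w(c_i,b)=D\ \ (i\neq1),\\
w(c_i,v)=5D\ \ (v\in V_0\setminus\{a,b\}),\\
w(c_{i-1},d_i)=5D,\qquad w(d_i,c_{i+1})=1,\qquad w(c_i,c_{i+1})=5D|V|.
\end{gather*}
Take $\ell=\ell'+3$. For an optimal $H_0\in\mk'$, form $C_3\Rightarrow H_0$ with the $c_i$ as the cycle, and let $d_i$ be a clone of $c_i$. This member of $\mk$ respects all outer arcs. Any tournament that reverses an outer arc of weight at least $D$ has a lower score. Any other local tournament restricts on $V_0$ to a tournament that is local for $(\mk',\ell')$. Hence $w$ is tight, and every optimal $H$ respects all outer arcs and is optimal on $V_0$.

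For such $H$, all three $c_i$ beat $a$, and $c_{i-1}\succ d_i\succ c_{i+1}$. Therefore
\begin{align*}
g_H(a,v)&\ge -D+2(12D-2D)>0\qquad(v\in V_0\setminus\{a,b\}),\\
g_H(a,d_i)&\ge2\big(5D-1-3D-(D-1)\big)>0,\\
g_H(d_i,c_i)&\ge2\big(5D|V|-5D(|V|-1)\big)>0.
\end{align*}
So all vertices other than $a,b$ are displaced. Finally, $w(a,b)=0$, and $w(z,b)-w(z,a)$ equals $1$ for $z=c_1$, equals $-2$ for $z=r$, and is otherwise $0$. On a yes-instance $g_H(a,b)=2$. On a no-instance $g_H(b,a)=2(-1+2)=2$. This completes the proof.
\end{proof}

In Case~2 the posterior probabilities being compared may be very small. The next theorem shows that inference is also hard at constant precision.

\begin{thm}\label{thm:pair}
For every proper hereditary space $\Theta$ and every $0<\varphi<1$, given $P$ and alternatives $x,y$, it is $\pnp$-hard to distinguish $\Pr(x\succ_Ty\mid P)\ge0.9$ from $\Pr(x\succ_Ty\mid P)\le0.1$ in $\mm_\varphi^\Theta$.
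\end{thm}
\begin{proof}
Apply Theorem~\ref{thm:encode} to the core of $\Theta$ and to $q$ from Lemma~\ref{lem:kemeny}. Let $u_0$ be the vertex of $\sigma_0$. Choose equal blocks large enough for Theorem~\ref{thm:round} with $\epsilon=0.01$. In every member of $\Theta$ of maximum $\hat W_q$-score, the fraction of pairs $(x,y)\in B_{u_0}\times B_{r_X}$ with $x\succ y$ is at least $0.99$ on yes-instances and at most $0.01$ on no-instances. Margins $2L\hat W_q$ with $\lambda^L>100\cdot2^{m^2}$ give these maximizers posterior mass at least $0.99$. By symmetry, all such pairs have the same posterior probability, so any one of them will do.
\end{proof}

We now show that no efficient analogue of (\ref{eq:product}) should be expected in any other hereditary space.

\begin{thm}\label{thm:risk}
For every proper hereditary space $\Theta$ and every rational $0<\varphi<1$, computing $R_B(P,c)$ in $\mm_\varphi^\Theta$ is {\sf \#P}-hard under Turing reductions.
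\end{thm}
\begin{proof}
We first extract score distributions from the risk.

\begin{lemma}\label{lem:interp}
Let $w,w'$ be weightings of a set $A$, and let $T$ be uniform among the members of $\Theta^\uparrow$ on $A$. With an oracle for $R_B$, the joint distribution of $\sco wT$ and $\sco{w'}T$ can be computed in time polynomial in $|A|+\|w\|+\|w'\|$.
\end{lemma}
\begin{proof}
Put $\Phi(w)=\E\lambda^{\sco wT}$, so that $\Phi(0)=1$. Suppose that $w_1,w_2$ differ only on pairs containing $x$. Replace $x$ by alternatives $a$ and $b$, which receive the weights of $x$ under $w_1$ and $w_2$, respectively. Let $P$ have twice these weights as its margins. Then
\[
\frac{1-R_B(P,a)}{1-R_B(P,b)}=\frac{\lambda^{\sum_yw_1(x,y)}\,\Phi(w_2)}{\lambda^{\sum_yw_2(x,y)}\,\Phi(w_1)}.
\]
So we can compute $\Phi(w_2)/\Phi(w_1)$. Introducing the weights one vertex at a time, we can compute $\Phi(w)$.

The equations $\Phi(tw)=\sum_k\Pr(\sco wT=k)(\lambda^k)^t$, for $t=0,\dots,2\|w\|$, form a nonsingular Vandermonde system. They determine the distribution of $\sco wT$. Apply this to $(2\|w'\|+1)w+w'$, whose score determines both given scores.
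\end{proof}

Let $G$ be a graph on $\{1,\dots,k\}$. We may assume that $k$ is odd, since adding an isolated vertex doubles the number of independent sets. It suffices to count the independent sets of each size $j$. Let $U=\{u_1,\dots,u_k\}$ and $U'=\{v_1,\dots,v_k\}$, with variables $\sigma_i$ and $\tau_i$. Define
\begin{align*}
q&=-\Big(\sum_i\sigma_i-2j+k\Big)\Big(\sum_i\tau_i-2j+k\Big)+(4k^2+1)\sum_i\sigma_i\tau_i,\\
q'&=\sum_{\{i,i'\}\in E(G),\ i<i'}(1+\sigma_i)(1+\tau_{i'}).
\end{align*}
The maximizers of $q$ are the pairs $(\sigma,\sigma)$ in which $\sigma$ has exactly $j$ positive entries. At such a pair, $q'=0$ if these entries form an independent set, and $q'\ge4$ otherwise.

Apply Theorem~\ref{thm:encode} to the core of $\Theta^\uparrow$, and put $w=W_q$ and $w'=w_{q'}$. Let $\epsilon=1/(8\|w'\|+9)$, and choose blocks of equal size $N$ as in Theorem~\ref{thm:round}. Let $\Omega$ be the set of members of $\Theta^\uparrow$ on these blocks with maximum $\hat w$-score. For each $T\in\Omega$, a random transversal is optimal with probability at least $1-\epsilon$.

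\begin{lemma}\label{lem:decode}
For each $T\in\Omega$ there is a unique vector $\sigma(T)$ such that, with probability at least $1-4\epsilon$, a random transversal is optimal and has state $(\sigma(T),\sigma(T))$.
\end{lemma}
\begin{proof}
Take a random transversal. Resample its vertices in the blocks of $U$, then in those of $U'$, and then in those of $S^+$. With probability at least $1-4\epsilon$ all four transversals are optimal, and hence regular with $\sigma=\tau$.

In that event they have the same state. The first resampling preserves $\tau$, and the second preserves $\sigma$. The third preserves the quantities
\[
H(u_i,v_i)-H(u_i,v_{i'})-H(u_{i'},v_i)+H(u_{i'},v_{i'})=f_3(\sigma_i-\sigma_{i'})^2.
\]
These determine $\sigma$ up to a global sign. The sign is fixed because $j\ne k-j$.

Let $p_\sigma$ be the probability that a random transversal is optimal with state $(\sigma,\sigma)$. The first and last transversals are independent, so $\max_\sigma p_\sigma\ge\sum_\sigma p_\sigma^2\ge1-4\epsilon>\frac12$.
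\end{proof}

Permuting the indices $1,\dots,k$ preserves $q$. By Theorem~\ref{thm:encode}(c), the corresponding permutation of blocks preserves $\Omega$, and it permutes the coordinates of $\sigma(T)$. So for uniform $T\in\Omega$, the vector $\sigma(T)$ is {\em exactly} uniform among vectors with $j$ positive entries, whatever the size of $\Omega$ may be.

By (\ref{eq:avg}), Theorem~\ref{thm:encode}(a), and Lemma~\ref{lem:decode}, every $T\in\Omega$ satisfies
\[
\big|\sco{\hat w'}T/N^2-\kappa_{q'}-q'(\sigma(T),\sigma(T))\big|\le8\epsilon\|w'\|<1.
\]
The number of independent sets of size $j$ is therefore exactly
\[
\binom kj\Pr\Big(\sco{\hat w'}T<N^2(\kappa_{q'}+2)\ \Big|\ T\in\Omega\Big).
\]
Lemma~\ref{lem:interp}, applied to $\hat w$ and $\hat w'$, computes this quantity.
\end{proof}

Finally we consider maximum likelihood, which is the Bayesian estimator for the $0$-$1$ loss on the parameter.

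\begin{thm}\label{thm:mle}
For every proper hereditary space $\Theta$ there is a constant $n$ such that, for every $0<\varphi<1$, finding a maximum likelihood estimate in $\mm_\varphi^\Theta$ is {\sf NP}-hard on profiles of $n$ votes.
\end{thm}
\begin{proof}
Given a cubic graph $G$, let $U=V(G)$, and let $U'$ have two elements $e^+,e^-$ for each edge $e$. Following Alon and Naor~\cite{AN}, orient the edges arbitrarily and put
\[
q=\sum_{e=(u,u')}(\sigma_u-\sigma_{u'})(\tau_{e^+}-\tau_{e^-}).
\]
Then $\max q$ is four times the maximum cut of $G$. Apply Theorem~\ref{thm:encode} to the core of $\Theta$. All row and column sums of the coefficient matrix $J$ are zero. Hence $w_q$ equals $J/f_3$ on $U\times U'$ and vanishes on all other pairs.

We realize the large factors in (\ref{eq:W}) through block sizes. Give each vertex of $S^+$ a block of size $\Lambda N$, and every other vertex a block of size $N$. For $w=w^0+w^1+w_q$, we then have $\sco{\hat w}T=N^2\,\E\sco{W_q}H$. By tightness and Theorem~\ref{thm:round}, a polynomial $N$ ensures that
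\[
K_q+\max q\ \le\ \max_{T\in\Theta}\sco{\hat w}T/N^2\ \le\ K_q+\max q+\tfrac12 .
\]
So a maximum likelihood estimate for a profile with margins $2\hat w$ reveals the maximum cut value.

It remains to count the votes. The weighting $\hat w^0$ is a sum of $\binom{|S^+|}2$ simple weightings. The weighting $\hat w^1$ is a sum of $\sum_z(|\alpha_z|+|\beta_z|)$ simple weightings, because $w^1$ treats all of $U$ alike and all of $U'$ alike. The support of $J$ is a bipartite graph of maximum degree $6$, so it splits into six matchings. Thus $\hat w_q$ is a sum of $6/|f_3|\le12$ simple weightings. Each simple weighting takes two votes, and the total depends only on $\Theta$.
\end{proof}

The number of votes must depend on $\Theta$. Let $\Theta$ consist of the majority relations of $k$ linear orders, for odd $k$. For any profile with at most $k$ votes, the majority relation with ties broken by a fixed order lies in $\Theta$ and has maximum likelihood.

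\section{Conclusions}

The contrast found in~\cite{APX} between the Mallows and Condorcet models does not depend on transitivity. With Condorcet's likelihood and the uniform prior, every proper hereditary space makes Bayesian inference hard in the worst case. Unless ${\sf P}={\sf NP}$, a designer who wants an efficient exact rule and a structured ground truth has to leave this family of models or restrict the profiles.

Several questions remain. Our ground truths have no ties, and the polytope argument uses the fact that every type is a corner of a cube. Does the dichotomy extend to hereditary classes of relations with ties that contain all linear orders? Do Theorems~\ref{thm:winner}--\ref{thm:risk} hold for a constant number of votes? And for which hereditary spaces is the Bayesian winner easy to find when the votes are drawn from the model itself?

\end{document}
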